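# Restricted Domains Reduce the Price of Parallel Majorization Minimization to Its Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel majorization-minimization (MM) splits each loss term into $K$ blocks by Jensen's inequality, at a cost of up to a factor $K$ in iterations. Restricted majorization domains have been used to reduce a different cost, that of making the surrogate convex. We ask whether they can also reduce the cost of splitting. They can, by exactly a square root. For regularized logistic regression on Gaussian data, every MM method that splits each loss into globally valid convex pieces needs $\Omega(K)$ iterations, however adaptively the pieces are chosen. The existing method with restricted domains also needs $\Omega(K)$. A Huber-type surrogate on a restricted domain needs $O(\sqrt K)$, and no choice of domains does better. For nonconvex losses we determine the optimal worst-case complexity in terms of the sparsity and correlation of the blocks. For least squares with condition number $\kappa$, restricted domains improve the optimal iteration count along the Jensen direction from $\kappa$ to $\kappa^{3/4}$, up to a logarithm.

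## 1 Introduction

This paper concerns the problem

$$\min_{\theta\in\mathbb R^p}\ \mathcal C(\theta)=\sum_{m=1}^M f_m(\theta^Tx_m),\tag{1}$$

where each $f_m$ is a possibly nonconvex $C^2$ function and $\theta=[\theta^1;\dots;\theta^K]$ is divided among $K$ processors. A separable penalty fits this form through extra terms whose $x_m$ are multiples of coordinate vectors.

Let $A\neq0$ be the matrix with rows $x_m^T$ and column blocks $A_k$. Two numbers describe the coupling between blocks. The first, $\omega$, is the largest number of blocks on which one $x_m$ is nonzero. The second, $\sigma$, is the smallest constant such that

$$\|A\delta\|^2\le\sigma\sum_k\|A_k\delta^k\|^2\qquad\forall\delta.\tag{2}$$

Always $1\le\sigma\le\omega\le K$. Dense, weakly correlated data have $\omega=K$ and $\sigma=O(1)$.

The standard route to a parallel *majorization-minimization* (**MM**) method is to split each term of (1) by Jensen's inequality (De Pierro, 1995; Erdogan and Fessler, 1999). The known iteration bounds for such fully parallel updates carry the factor $\omega$ (Richtárik and Takáč, 2016; Tappenden et al., 2015) or $K$ (Ma et al., 2015). The Jensen weights can be adapted during the run (Kim et al., 2013), but to our knowledge it was not known whether any adaptation removes this factor.

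A second idea is to require majorization only near the current point (Jacobson and Fessler, 2007; Streeter, 2023). Kaganovsky et al. (2016) combine the two ideas in *Parallel MM with Dynamically Restricted Domains* (**PMM-DRD**). They convexify $f_m$ on an interval, continue it quadratically outside, and apply Jensen's inequality to the continuation. The interval thus affects the convexification, while the splitting remains global. We ask how much is gained if the splitting also uses the interval.

Our results are the following.

- We find the least value that a convex, block-separable majorizer of a loss term can take on a restricted domain (Sec. 2.2).
- We give a monotone parallel MM algorithm whose factor is $\sqrt{\sigma K}$, and a variant whose factor is $\sqrt{\sigma\omega}$. Neither needs to know $\sigma$ (Secs. 2.3 and 3).
- We show that $\sqrt{\sigma\omega}$ is optimal with restricted domains and that $\omega$ is optimal without them. These lower bounds allow surrogates chosen with full knowledge of the problem (Sec. 3).
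- For least squares on any data, restricted domains permit a run along the Jensen direction with $\tilde O(\kappa^{3/4})$ steps. The exponent is sharp (Sec. 4).
- On Gaussian data, PMM-DRD needs $\Omega(K)$ iterations for every choice of its domains, while the optimum is $\Theta(\sqrt K)$ (Sec. 5).

The factor $\sigma$ itself is available outside this class of methods. One can use a spectral bound for the whole data matrix (Bradley et al., 2011; Ma et al., 2015) or adapt the model by testing the objective (Dünner et al., 2018). Our results say that term-by-term majorization can reach the geometric mean of $\sigma$ and $\omega$, and cannot get closer to $\sigma$.

## 2 Jensen-Type Decomposition on Restricted Domains

### 2.1 Split Surrogates

Fix an expansion point $\hat\theta$ and write $\hat z_m=\hat\theta^Tx_m$.

**Definition** A **split surrogate** consists of closed intervals $I_m$ with $\hat z_m\in\mathrm{Int}(I_m)$ and finite convex functions $\mathcal S_m^k(\theta^k)$, such that $\mathcal S_m=\sum_k\mathcal S_m^k$ satisfies

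$$\mathcal S_m(\theta)\ge f_m(\theta^Tx_m)\ \text{ whenever }\theta^Tx_m\in I_m,\qquad \mathcal S_m(\hat\theta)=f_m(\hat z_m).\tag{3}$$

Put $\mathcal S=\sum_m\mathcal S_m$. A step from $\hat\theta$ to $\theta$ is **valid** if some split surrogate has $\theta^Tx_m\in I_m$ for all $m$ and $\mathcal S(\theta)\le\mathcal S(\hat\theta)$. The step is **global** if this holds with every $I_m=\mathbb R$.

A valid step never increases $\mathcal C$. The definition allows arbitrary Jensen weights, inexact or over-relaxed block solves, updates of any subset of blocks, and the projection step of PMM-DRD. It does require each term to be majorized separately, on its own interval, by convex pieces.

### 2.2 The Tightest Split Surrogate

For a step $\delta=\theta-\hat\theta$, let $u_m^k=(x_m^k)^T\delta^k$ be the contribution of block $k$ to example $m$. Set

$$w_m=\sum_ku_m^k,\qquad P_m=\sum_k[u_m^k]_+,\qquad N_m=\sum_k[-u_m^k]_+,$$

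and let $U_m=\max(P_m,N_m)$ and $V_m=\min(P_m,N_m)$. The Taylor remainder of the loss and its largest secant slope are

$$\phi_m(s)=f_m(\hat z_m+s)-f_m(\hat z_m)-f_m'(\hat z_m)s,\qquad \tau_m(b)=\sup_{0<t\le1}\frac{\phi_m(tb)}{|tb|},$$

with $\tau_m(0)=0$. Since $\phi_m(s)=o(s)$, we have $\tau_m\ge0$. The remainder of the surrogate and its gap above the loss are

$$R_m=\mathcal S_m(\theta)-f_m(\hat z_m)-f_m'(\hat z_m)w_m,\qquad \Gamma_m=R_m-\phi_m(w_m).$$

Every valid step satisfies

$$\sum_mR_m\le-\nabla\mathcal C(\hat\theta)^T\delta,\qquad \sum_m\Gamma_m\le\mathcal C(\hat\theta)-\mathcal C(\theta).\tag{4}$$

**Lemma 2.1** *Every split surrogate with $\hat z_m+w_m\in I_m$ satisfies*

$$R_m\ge\tau_m(w_m)U_m,\qquad\Gamma_m\ge\tau_m(w_m)V_m.\tag{5}$$

*The first bound is the infimum of $R_m$ over all such surrogates. If $I_m=\mathbb R$, then*

$$R_m\ge\tau_m(P_m)P_m+\tau_m(-N_m)N_m,\qquad\Gamma_m\ge\tau_m(V_m)V_m.\tag{6}$$

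*(All proofs are in the supplementary material.)*

To see where the square root comes from, take $f_m(z)=z^2/2$, so that $\tau_m(b)=|b|/2$. Let the contributions be $\pm u$ with random signs. The true remainder is of order $Ku^2$. A global surrogate pays order $K^2u^2$, because it must allow for all the positive contributions arriving without the negative ones. A restricted domain excludes that outcome and pays order $K^{3/2}u^2$.

### 2.3 Huber-Type Decomposition for Parallel Block Updates

Lemma 2.1 suggests continuing the loss *linearly* outside the interval. Assume $f_m''\le L$ with $L>0$, and let

$$H_\rho(s)=\max_{|\xi|\le\rho}\,(\xi s-\xi^2/2)$$

be Huber's function (Huber, 1964). It equals $s^2/2$ on $[-\rho,\rho]$ and is affine on each side of that interval.

We also need the usual Jensen metric. Take weights $r_m^k\ge0$ with $\sum_kr_m^k\le1$, positive whenever $x_m^k\ne0$. Let $D$ be the block-diagonal matrix given by $\|\delta\|_D^2=\sum_{m,k}(u_m^k)^2/r_m^k$, with $0/0=0$.

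**Lemma 2.2** *For any widths $\rho_m>0$, the functions*

$$\mathcal S_m(\hat\theta+\delta)=f_m(\hat z_m)+\sum_k\Big[f_m'(\hat z_m)u_m^k+\frac LKH_{\rho_m}(Ku_m^k)\Big]\tag{7}$$

*form a continuously differentiable split surrogate with $I_m=\hat z_m+[-\rho_m,\rho_m]$. Moreover:*

*(a) Let $g=(f_m'(\hat z_m))_m$. If $\sum_m\rho_m^2\le\rho^2$, then $\mathcal S(\hat\theta+\delta)\le\mathcal C(\hat\theta)+\sum_k\Phi_k(\delta^k)$, where*

$$\Phi_k(\delta^k)=g^TA_k\delta^k+\frac LKH_\rho(K\|A_k\delta^k\|)+\frac L2\|A_k\delta^k\|^2.\tag{8}$$

*(b) If $-\nabla\mathcal C(\hat\theta)^T\delta-L\|A\delta\|\,\|\delta\|_D$ is positive, then the step $\delta$ is valid and lowers $\mathcal C$ by at least this amount.*

By part (a), the processors only need to agree on a total width $\rho$. It can be shared among the examples after the step is known. Algorithm 2.1 minimizes each $\Phi_k$ in closed form and then shortens the combined step to fit the domain. Here $A_k^+$ is the pseudoinverse.

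**Algorithm 2.1: HUBER-PMM**

Repeat until $G=0$:

1. Compute $g=(f_m'(\theta^Tx_m))_m$.
2. In parallel, compute $e^k=A_k^+g$ and $\gamma_k=\|A_ke^k\|$.
3. Set $G=(\sum_k\gamma_k^2)^{1/2}$ and $\rho=G/(2L\sqrt K)$.
4. In parallel, set $l_k=\max\{\gamma_k/(L(K+1)),\ \gamma_k/L-\rho\}$ and $d^k=-l_ke^k/\gamma_k$, with $d^k=0$ if $\gamma_k=0$.
5. Set $\lambda=\min\{1,\ \rho/(\sqrt2\,\|Ad\|)\}$ and $\theta\leftarrow\theta+\lambda d$.

The algorithm evaluates no objective values. It is invariant under invertible linear changes of variables within each block.

## 3 Convergence Analysis

The quantity $G=G(\theta)$ in step 3 is the gradient norm in the block metric:

$$G^2=\sum_k\nabla_k\mathcal C^T(A_k^TA_k)^+\nabla_k\mathcal C.$$

The usual Jensen step $\delta^k=-e^k/(L\omega)$ is global and lowers $\mathcal C$ by at least $G^2/(2L\omega)$. Restricted domains improve this guarantee.

**Theorem 3.1 (Upper bounds)** *Let $f_m''\le L$ for all $m$, and let $G>0$.*

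*(a) The step of Algorithm 2.1 is valid and lowers $\mathcal C$ by at least $G^2/(12L\sqrt{\sigma K})$.*

*(b) The step $\delta=-se$ with $s=G/(2L\sqrt\omega\,\|Ae\|)$ is valid and lowers $\mathcal C$ by at least $G^2/(4L\sqrt{\sigma\omega})$.*

If $\mathcal C(\theta^{(0)})-\inf\mathcal C\le\Delta$, then (b) reaches $G\le\epsilon$ within $\lceil4L\sqrt{\sigma\omega}\,\Delta/\epsilon^2\rceil$ steps. The step in (b) exploits sparsity, but it only decreases the total surrogate, whereas (a) comes from exact block minimizations. Both rates are optimal for dense data, and that of (b) is optimal as a function of $\sigma$ and $\omega$.

**Theorem 3.2 (Lower bounds)** *Let $\sigma$ and $\omega$ be positive integers with $\sigma$ dividing $\omega$, and let $\epsilon>0$ and $\Delta\ge21\epsilon^2/\sigma$. There is a problem (1) with these parameters, $K=\omega$, $|f_m''|\le1$ and $\mathcal C(0)-\inf\mathcal C\le\Delta$, on which any $T$ valid steps from $0$ to a point with $G\le\epsilon$ satisfy*

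$$T\ge\frac{\sqrt{\sigma\omega}\,\Delta}{294\,\epsilon^2}.$$

*If the steps are global, then $T\ge\omega\Delta/(168\,\epsilon^2)$.*

The worst-case complexity is therefore $\Theta(\omega L\Delta/\epsilon^2)$ with global surrogates and $\Theta(\sqrt{\sigma\omega}\,L\Delta/\epsilon^2)$ with restricted domains.

## 4 Choosing the Domains for Least Squares

When $\sigma$ is comparable to $\omega$, Theorem 3.2 leaves no room for improvement on nonconvex losses. For least squares there is a gain even then.

Let $\mathcal C(\theta)=\frac12\|A\theta-b\|^2$. Suppose that $D\succ0$ and $A^TA\succeq D/\kappa$. By Cauchy–Schwarz, $A^TA\preceq D$. The Jensen step is $d=-D^{-1}\nabla\mathcal C$, and we call $sd$ with $s\ge0$ a **stretched step**. Lemma 2.2(b) validates long stretched steps when $\|Ad\|$ is small relative to $\|d\|_D$. A suitable schedule creates this situation and maintains it.

**Theorem 4.1** *(a) For $0<\epsilon\le1/2$ there is a schedule of $O(\kappa^{3/4}\log(\kappa/\epsilon))$ stretches, depending only on $\kappa$ and $\epsilon$, that reduces the optimality gap to at most $\epsilon$ times its initial value. Every step taken before this accuracy is reached is valid.*

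*(b) For every sufficiently large $\kappa$ there is a problem with $K=2$, De Pierro's weights $r_m^k=\|x_m^k\|_1/\|x_m\|_1$, and a starting point with the following property. Reducing the gap by a factor of $4$ takes at least $\kappa^{3/4}/128$ valid stretched steps, and at least $\kappa/16$ global stretched steps.*

Exact line search along $d$ needs order $\kappa$ steps in the worst case (Akaike, 1959), so here MM is faster than line search. Unconstrained Chebyshev steps need only order $\sqrt\kappa$ (Young, 1953), and part (b) shows that MM cannot certify them. Our schedule is built from these steps. See Agarwal et al. (2021) for the role of their ordering.

## 5 Application to Classification

The separation also occurs on typical data, for both losses used by Kaganovsky et al. (2016). Let $(x_m,y_m)$, $m\le M$, be i.i.d. with $x_m\sim N(0,I_p)$ and $y_m\in\{\pm1\}$. Let $\mathcal C$ be $\sum_m\ell(y_m\theta^Tx_m)$ plus any separable $C^2$ penalty. Given $B\ge2$, consider two cases.

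- **Logistic loss:** $\ell(z)=\log(1+e^{-z})$ and $\Theta=\{\|\theta\|\le B\}$.
- **Sigmoid loss:** $\ell(z)=1-\tanh z$ and $\Theta=\{1/B\le\|\theta\|\le B\}$. Here each label must have conditional probability at least $1/B$ given $x_m$.

Call a unit vector $v$ **even** if $\|v^k\|=K^{-1/2}$ for all $k$. The next theorem limits how fast a classifier can be learned when it is spread over all the blocks.

**Theorem 5.1** *There is a constant $C=C(B)$ such that, if $M\ge Cp$, the following holds with probability at least $1-e^{-M/C}$. For every partition into blocks, every even $v$, and every sequence of $T\ge1$ valid steps that stays in $\Theta$ and lowers $\mathcal C$ by at most $BM$ in total,*

$$|v^T(\theta^{(T)}-\theta^{(0)})|\le C\sqrt{T/\sqrt K}.$$

*If the data terms use global surrogates, or PMM-DRD surrogates with any domains, the bound improves to $C\sqrt{T/K}$.*

**Corollary 5.2** *Let $v$ be even, $y_m=\mathrm{sign}(v^Tx_m)$, $\theta^{(0)}=0$ and*

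$$\mathcal C(\theta)=\sum_m\log(1+e^{-y_m\theta^Tx_m})+\frac M2\|\theta\|^2.$$

*There is an absolute constant $C$ such that, if $M\ge Cp$, the following hold with probability at least $1-Ce^{-M/C}$.*

1. *Halving the optimality gap takes at least $K/C$ global or PMM-DRD steps.*
2. *Halving it takes at least $\sqrt K/C$ valid steps of any kind.*
3. *Algorithm 2.1 halves it in every $\lceil C\sqrt K\rceil$ iterations.*

Updating one random block per iteration already halves the expected gap in $O(K)$ iterations. On this problem, $K$ processors therefore give PMM-DRD at most a constant speed-up in iterations. They give Algorithm 2.1 a speed-up of order $\sqrt K$, which is the most that split surrogates allow.

## Supplementary Material

### A Proof of Lemma 2.1

Drop the index $m$ and put

$$\chi_k(t)=\mathcal S^k(\hat\theta^k+t\delta^k)-\mathcal S^k(\hat\theta^k)-tf'(\hat z)u^k.$$

Then $R=\sum_k\chi_k(1)$. Each $\chi_k$ is convex and vanishes at $0$, so $\chi_k(1)\ge\chi_k(t)/t$ for $0<t\le1$. Move only the blocks in a set $J$, and write $u^J=\sum_{k\in J}u^k$. By (3),

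$$\sum_{k\in J}\chi_k(1)\ge\frac{\phi(tu^J)}t\qquad\text{if }0<t\le1\text{ and }\hat z+tu^J\in I.$$

Taking $J=\{k\}$ and $t\to0$ gives $\chi_k(1)\ge0$. Taking $J=\{k:u^k>0\}$ and $t=s/P$ gives

$$\sum_{k:\,u^k>0}\chi_k(1)\ge P\,\frac{\phi(s)}s\qquad\text{if }0<s\le P\text{ and }\hat z+s\in I.\tag{9}$$

The mirror inequality holds for the negative contributions.

If $w>0$, then $U=P$ and every $s\in(0,w]$ is allowed in (9). Hence $R\ge\tau(w)U$. The case $w<0$ is symmetric, and for $w=0$ the claim is $R\ge0$. Subtracting $\phi(w)\le\tau(w)|w|$ and using $U-|w|=V$ completes (5).

If $I=\mathbb R$, every $s\in(0,P]$ is allowed. Adding (9) and its mirror gives the first part of (6). We also have $\phi(w)\le\tau(P)w$ for $w\ge0$, and $\phi(w)\le\tau(-N)|w|$ for $w\le0$. In both cases

$$\Gamma\ge(\tau(P)+\tau(-N))V\ge\tau(V)V.$$

For the infimum, let $a,b>0$. The function

$$f(\hat z)+\sum_k\big(f'(\hat z)u^k+\tau(b)[u^k]_++\tau(-a)[-u^k]_+\big)$$

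satisfies (3) with $I=\hat z+[-a,b]$. Indeed, $\phi(w)\le\tau(b)w\le\tau(b)P$ for $0\le w\le b$, and similarly for $-a\le w\le0$. If $w>0$, take $b=w$ and let $a\to0$, so that $R\to\tau(w)U$. The case $w<0$ is symmetric. For $w=0$, let $a,b\to0$. ∎

### B Proof of Lemma 2.2

For $|w_m|\le\rho_m$, the curvature bound and Jensen's inequality give

$$\phi_m(w_m)\le\frac L2w_m^2=LH_{\rho_m}(w_m)\le\frac LK\sum_kH_{\rho_m}(Ku_m^k).$$

This proves (3).

(a) The box $\{|\xi_m|\le\rho_m\ \forall m\}$ lies in the ball $\{\|\xi\|\le\rho\}$. Maximizing $\xi^Tz-\|\xi\|^2/2$ over each set gives $\sum_mH_{\rho_m}(z_m)\le H_\rho(\|z\|)$. Apply this to $z=KA_k\delta^k$ and add the nonnegative last term of (8).

(b) Take $\rho_m=|w_m|+\eta$ with $\eta>0$. We have $H_\rho(s)\le\rho|s|$ and $(\sum_k|u_m^k|)^2\le\sum_k(u_m^k)^2/r_m^k$. Hence

$$\sum_mR_m\le L\sum_m\rho_m\sum_k|u_m^k|\le L\big(\|A\delta\|+\eta\sqrt M\big)\|\delta\|_D.$$

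For small $\eta$ the surrogate decreases, so the step is valid. Letting $\eta\to0$ gives the stated decrease of $\mathcal C$. ∎

### C Proof of Theorem 3.1

(a) The projection of $g$ onto the range of $A_k$ is $A_ke^k$. Among steps with $\|A_k\delta^k\|=l$, the least value of $\Phi_k$ is therefore

$$-\gamma_kl+\frac LKH_\rho(Kl)+\frac L2l^2.$$

Its derivative vanishes when $\min\{(K+1)l,\ l+\rho\}=\gamma_k/L$, that is, at $l=l_k$. So $d^k$ minimizes $\Phi_k$. As a function of $A_k\delta^k$, $\Phi_k$ is $L$-strongly convex and vanishes at $0$. Thus $\Phi_k(d^k)\le-Ll_k^2/2$.

Let $l=(l_k)_k$. Since $0\le\gamma_k/L-l_k\le\rho$,

$$\|l\|\ge G/L-\rho\sqrt K=G/(2L)\ge\rho.$$

By (2), $\|Ad\|\le\sqrt\sigma\|l\|$. It follows that $\lambda\ge\rho/(\sqrt{2\sigma}\,\|l\|)$.

Choose $\rho_m^2=\lambda^2(Ad)_m^2+\rho^2/(2M)$. The step $\lambda d$ lies in the resulting domain, and $\sum_m\rho_m^2\le\rho^2$. By Lemma 2.2(a) and the convexity of $\Phi_k$, the surrogate falls by at least

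$$\frac{\lambda L}2\|l\|^2\ge\frac{L\rho\|l\|}{2\sqrt{2\sigma}}\ge\frac{G^2}{8\sqrt2\,L\sqrt{\sigma K}}.$$

Since $8\sqrt2<12$, this proves (a).

(b) Use $r_m^k=1/\omega$ wherever $x_m^k\ne0$. Then $\nabla\mathcal C^Te=G^2$, $\|e\|_D=\sqrt\omega\,G$ and $0<\|Ae\|\le\sqrt\sigma\,G$. The quantity in Lemma 2.2(b) equals

$$sG^2-Ls^2\sqrt\omega\,G\|Ae\|=\frac{sG^2}2\ge\frac{G^2}{4L\sqrt{\sigma\omega}}.\qquad∎$$

### D Proof of Theorem 3.2

Use $K=\omega$ scalar blocks, arranged in $n=\omega/\sigma$ groups of size $\sigma$. Let $\vartheta_i$ be the sum of the variables in group $i$. Put $\gamma=\epsilon\sqrt{7/\omega}$ and $z_0=\Delta/(3n\gamma)$. The assumption on $\Delta$ gives $z_0\ge\gamma$.

Choose a $C^2$ function $\psi$ with $0\le\psi''\le1$, $\psi'=-\gamma$ on $(-\infty,z_0]$ and $\psi=0$ on $[z_0+2\gamma,\infty)$. The terms of the objective are:

- $\psi(\vartheta_i)$ for $i=1,\dots,n$;
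- both $z^2/2$ and $-z^2/2$ at $z=2^{-n/2}\varepsilon^T\vartheta$, for every $\varepsilon\in\{\pm1\}^n$.

Thus $\mathcal C=\sum_i\psi(\vartheta_i)\ge0$ and $\mathcal C(0)\le3n\gamma z_0=\Delta$. If a step $\delta$ changes $\vartheta$ by $\xi$, then $\|A\delta\|^2=3\|\xi\|^2$ and $\|A_k\delta^k\|^2=3(\delta^k)^2$. So the best constant in (2) is $\sigma$, and

$$G^2=\frac\sigma3\sum_i\psi'(\vartheta_i)^2.$$

If at least $n/2$ of the $\vartheta_i$ are at most $z_0$, then $G^2\ge\omega\gamma^2/6>\epsilon^2$. Reaching $G\le\epsilon$ therefore requires

$$\|\vartheta\|_1\ge nz_0/2=\Delta/(6\gamma).\tag{10}$$

Now consider a valid step. By (4), $\sum_mR_m\le\gamma\|\xi\|_1$, and by (5) every $R_m\ge0$. For each term $z^2/2$,

$$\tau_m(b)=|b|/2,\qquad 2U_m\ge P_m+N_m\ge2^{-n/2}\|\xi\|_1.$$

For uniform $\varepsilon$ we have $\mathbb E(\varepsilon^T\xi)^4\le3\|\xi\|^4$, so Hölder's inequality gives $\mathbb E|\varepsilon^T\xi|\ge\|\xi\|/\sqrt3$. By (5),

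$$\gamma\|\xi\|_1\ge\frac14\|\xi\|_1\,\mathbb E|\varepsilon^T\xi|\ge\frac{\|\xi\|_1^2}{7\sqrt n}.$$

Hence $\|\xi\|_1\le7\gamma\sqrt n$. For a global step, (6) gives $R_m\ge(P_m+N_m)^2/4$ for the same terms, and hence $\|\xi\|_1\le4\gamma$. Dividing (10) by these two bounds proves the theorem. ∎

### E Proof of Theorem 4.1

**Upper bound.** The matrix $W=D^{-1}A^TA$ is self-adjoint in the $D$ inner product and has spectrum in $[1/\kappa,1]$. A stretch $s$ replaces $d$ by $(I-sW)d$. The optimality gap is $E=\frac12\langle d,W^{-1}d\rangle_D$, so

$$\|d\|_D^2\le2E\le\kappa\|d\|_D^2.\tag{11}$$

Let $q=\langle d,Wd\rangle_D/\|d\|_D^2$. By Lemma 2.2(b), a stretch $s>0$ is valid if $s^2q<1$. The Jensen step $s=1$ is always valid.

For $a\ge2$, let $n=\lceil\sqrt a\rceil$ and let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$. Put

$$\pi_a(x)=\mathcal T_n\Big(\frac{a+1-2ax}{a-1}\Big)\Big/\mathcal T_n\Big(\frac{a+1}{a-1}\Big),\qquad\pi_1(x)=1-x.$$

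The denominator equals $\cosh(2n\,\mathrm{artanh}\,a^{-1/2})\ge\cosh2>e$. So $|\pi_a|\le1/e$ on $[1/a,1]$. On $[0,1/a]$, $\pi_a$ is a product of nonnegative decreasing affine functions. It is therefore convex there and lies below $1-(1-1/e)ax$. Consequently

$$|\pi_a(x)|\le\exp\big(-\tfrac12\min\{1,ax\}\big)\qquad(0\le x\le1).\tag{12}$$

An *$a$-cycle* uses the reciprocals of the roots of $\pi_a$ as stretches, in increasing order. They are all at most $a$. For fixed $x$, the factors $|1-sx|$ are first at most $1$ and then at least $1$. Every partial product is thus at most $\max\{1,|\pi_a(x)|\}=1$. So no spectral component of $d$ exceeds its magnitude at the start of the cycle.

Let $\Lambda=\log(\kappa/\sqrt\epsilon)$. Run phases $a=1,2,4,\dots$, ending with the first $a$ for which $8a^2\ge\kappa$. Phase $a$ consists of $\lceil16a\Lambda\rceil$ $a$-cycles. By (12), it damps every component with eigenvalue at least $1/(8a^2)$ by a factor $e^{-\Lambda}$ or better. After the last phase, $E\le\epsilon E_0$. The number of steps is $O(\kappa^{3/4}\Lambda)$.

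It remains to check validity. Phase $1$ uses Jensen steps. During phase $2a$ we have $8a^2<\kappa$. While $E>\epsilon E_0$, (11) gives $\|d\|_D^2>\epsilon\|d_0\|_D^2/\kappa$. Therefore

$$q\le\frac1{8a^2}+e^{-2\Lambda}\frac{\|d_0\|_D^2}{\|d\|_D^2}<\frac1{8a^2}+\frac1\kappa<\frac1{4a^2}.$$

Every stretch $s\le2a$ is thus valid.

**Lower bound.** We use the classical inequalities of Markov and Chebyshev (Borwein and Erdélyi, 1995). Let a polynomial $\pi$ of degree at most $T$ have maximum modulus $\mu$ on an interval of length $l$. Then $|\pi'|\le2T^2\mu/l$ on the interval. At a real point at distance $h$ from the interval,

$$|\pi|\le\mu\,\mathcal T_T(1+2h/l)\le\mu\exp\big(2T\sqrt{h/l}\big).$$

The problem is a direct sum of pieces, with $b=0$. A piece with parameter $\beta\in[\kappa^{-1/2},1]$ has one variable in each block and the two examples

$$\tfrac12(\beta+1,\ \beta-1),\qquad\tfrac12(\beta-1,\ \beta+1).$$

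De Pierro's weights give $D=I$. On the piece, $A^TA$ has eigenvalue $\beta^2$ along $(1,1)$ and eigenvalue $1$ along $(1,-1)$.

Start every piece along $(1,1)$, a property that stretched steps preserve. One piece has $\beta^2=1/\kappa$ and initial cost $1$. A further $n=\lceil2\kappa^2\rceil+1$ pieces each have initial cost $1/n$. Their values of $\beta^2$ form an equally spaced grid on $[1/\kappa,1]$, endpoints included.

If a piece moves by $(u,u)$, both of its examples have $|w_m|=\beta|u|$ and $P_m+N_m=|u|$. By (4) and (5), a valid stretch satisfies

$$\frac{s^2\|d\|^2}{4\sqrt\kappa}\le s\|d\|^2.$$

So $s\le4\sqrt\kappa$ whenever $d\neq0$. For $\kappa>16$ the first piece then never reaches zero, so $d\neq0$ throughout. In the same way, (6) gives $s\le4$ for a global stretch.

Suppose that $T$ steps reduce the cost from $2$ to at most $1/2$, and let $\pi(x)=\prod_t(1-s_tx)$. The first piece gives

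$$1-\sum_ts_t/\kappa\le\pi(1/\kappa)\le2^{-1/2},$$

so $\sum_ts_t\ge\kappa/4$. For global steps this yields $T\ge\kappa/16$.

For valid steps we may assume $T\le\kappa$. The other pieces give $|\pi|\le\sqrt n$ on the grid. Let $\mu=\max_{[1/\kappa,1]}|\pi|$. Markov's inequality gives $\mu\le\sqrt n+T^2\mu/(n-1)$, so $\mu\le2\sqrt n$.

Put $h_0=1/(4\sqrt\kappa)$, so that $h_0s_t\le1$. The point $-h_0$ is within $2h_0$ of $[1/\kappa,1]$, and this interval has length at least $1/2$. Therefore

$$e^{\sqrt\kappa/32}\le\exp\Big(\frac{h_0}2\sum_ts_t\Big)\le\pi(-h_0)\le2\sqrt n\,\exp(2T\kappa^{-1/4}).$$

For large $\kappa$ this forces $T\ge\kappa^{3/4}/128$. ∎

### F Proof of Theorem 5.1

We use the uniform law of large numbers (Vershynin, 2018, Ch. 8, combined with the bounded differences inequality). For a class of events of VC dimension $d$, with probability at least $1-e^{-u}$, all empirical frequencies are within $O(\sqrt{(d+u)/M})$ of their probabilities. Intersections of four halfspaces in $\mathbb R^n$ have VC dimension $O(n)$ (Blumer et al., 1989).

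**A property of the sample.** Let $a,b$ be unit vectors with $0\le a^Tb\le1/\sqrt2$. The probability of $\{a^Tx\ge1,\ b^Tx\le-1\}$ is a positive continuous function of $a^Tb$. It is therefore at least an absolute constant $p_0>0$.

Let $Z=[-r,r]$ in the logistic case and $Z=[1/r,r]$ in the sigmoid case. Choose $r=r(B)$ so that $\Pr(|\theta^Tx|\notin Z)\le p_0/2$ for all $\theta\in\Theta$. Then the event

$$a^Tx\ge1,\qquad b^Tx\le-1,\qquad y\,\theta^Tx\in Z\tag{13}$$

has probability at least $p_0/(2B)$.

In both cases $\ell''>0$ on $Z$. Choose $0<c\le p_0/(4B)$ with $\ell''\ge c$ on $Z+[-c,c]$. The events (13) are intersections of four halfspaces in the vector $(x,yx)$. For large $C$, with probability at least $1-e^{-M/C}$, each of them contains at least $cM$ examples. Assume this from now on.

**One step.** Consider a valid step $\delta\neq0$ from $\hat\theta\in\Theta$. Let $k^*$ maximize $\|\delta^k\|$, and put

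$$\nu=\sum_{k\ne k^*}\|\delta^k\|,\qquad J=\{m:\ y_m\hat z_m\in Z,\ w_m\ge\|\delta\|\}.$$

For $k\ne k^*$ with $\delta^k\ne0$, take $a=\delta/\|\delta\|$ and $b=\delta^k/\|\delta^k\|$, padded with zeros. Then $a^Tb=\|\delta^k\|/\|\delta\|\le1/\sqrt2$. So at least $cM$ members of $J$ have $u_m^k\le-\|\delta^k\|$. On $J$ we have $V_m=N_m$, and summing over $k$ gives

$$\sum_{m\in J}V_m\ge cM\nu.\tag{14}$$

For $m\in J$, $f_m''\ge c$ on $\hat z_m+[-c,c]$. Hence $\tau_m(s)\ge\frac c2\min\{c,|s|\}$. All gaps are nonnegative, including those of the penalty terms. Since $\|\delta\|\ge\nu/\sqrt K$, (4), (5) and (14) give

$$\mathcal C(\hat\theta)-\mathcal C(\hat\theta+\delta)\ge\frac{c^3}4M\nu\min\{1,\nu/Q\},\qquad Q=\sqrt K.\tag{15}$$

For global surrogates, (6) gives $\Gamma_m\ge\frac c2\min\{c,V_m\}V_m\ge\frac c2H_c(V_m)$ on $J$. Apply Jensen's inequality over the $M$ examples, counting $0$ outside $J$. By (14),

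$$\sum_m\Gamma_m\ge\frac c2MH_c(c\nu)\ge\frac{c^3}4M\nu\min\{1,\nu\}.$$

So (15) holds with $Q=1$.

The same is true for PMM-DRD. Its $\mathcal S_m$ is a global split surrogate of the continuation $\tilde f_m$ (Kaganovsky et al., 2016, Eqs. (12), (16) and (19)). This $C^2$ function satisfies $\tilde f_m\ge f_m$ on $I_m$. It also satisfies $\tilde f_m''(z)\ge f_m''(z')$, where $z'$ is the point of $I_m$ nearest to $z$. Since $z'$ lies between $\hat z_m$ and $z$, we have $\tilde f_m''\ge c$ on $\hat z_m+[-c,c]$ for $m\in J$. Applying (6) to $\tilde f_m$ gives the same lower bound on $\Gamma_m$.

**Summing the steps.** Let $B'=4B/c^3$. By (15), the steps with $\nu_t>Q$ satisfy $\sum\nu_t\le B'$, and the others satisfy $\sum\nu_t^2\le QB'$. Hence

$$\sum_t\nu_t\le B'+\sqrt{QTB'}.$$

At most $T$ blocks ever serve as $k^*$. The restriction of $v$ to these blocks has norm at most $\sqrt{T/K}$, and $\|\theta^{(T)}-\theta^{(0)}\|\le2B$. The distances moved by all other blocks sum to at most $\sum_t\nu_t$. Therefore

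$$|v^T(\theta^{(T)}-\theta^{(0)})|\le2B\sqrt{T/K}+\frac{B'+\sqrt{QTB'}}{\sqrt K}\le C\sqrt{QT/K}.\qquad∎$$

### G Proof of Corollary 5.2

Write

$$-\frac{\nabla\mathcal C(0)}M=\frac1{2M}\sum_my_mx_m=\alpha v+\zeta,\qquad\zeta\perp v.$$

Here $\alpha=\frac1{2M}\sum_m|v^Tx_m|$ has mean $1/\sqrt{2\pi}$, and $\zeta$ is centered Gaussian on $v^\perp$ with covariance $I/(4M)$. The data matrix has expected operator norm at most $\sqrt M+\sqrt p$ (Vershynin, 2018, Ch. 7). By Gaussian concentration, with the stated probability this norm is at most $2\sqrt M$, $\alpha\in[1/3,1/2]$ and $\|\zeta\|\le1/9$. In particular, $MI\preceq\nabla^2\mathcal C\preceq2MI$.

**Upper bound.** Represent the penalty by terms $z^2/2$ with $z=\sqrt M\theta_j$. Then $L=1$ and $MI\preceq A^TA\preceq5MI$. So $\sigma\le5$ and

$$G^2\ge\frac{\|\nabla\mathcal C\|^2}{5M}\ge\frac25(\mathcal C-\min\mathcal C).$$

Theorem 3.1(a) now gives claim 3.

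**Lower bounds.** The initial gap is at least $\|\nabla\mathcal C(0)\|^2/(4M)\ge M/36$. If $\theta$ has halved it, strong convexity gives

$$\frac1{72}\le\alpha v^T\theta+\zeta^T\theta-\frac{\|\theta\|^2}2\le\frac{|v^T\theta|}2+\frac1{162}.$$

Thus $|v^T\theta|\ge1/72$. Valid steps keep $0\le\mathcal C\le M\log2$, and hence $\|\theta\|\le2$. Theorem 5.1 with $B=2$ gives claims 1 and 2. ∎
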